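# Recertifying the Robustness Radius after Every Model Update: The Exact Limit of Sample Efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized smoothing (RS) certifies a robustness radius from noisy evaluations of a classifier. Seferis, Kollias and Cheng showed that using only $n$ evaluations shrinks the radius in proportion to $\sqrt{p_A(1-p_A)/n}$, where $p_A$ is the probability of the top class. One of their motivations is continuous assurance, in which every model update needs a new certificate. We determine how far their law can be improved in that setting. If each update changes at most a fraction $\zeta$ of the noisy predictions, then $p_A(1-p_A)$ can be replaced by $(1+o(1))\,\zeta\ln(1/\zeta)$ as $\zeta\to0$, for every $n\ge1/\zeta$. No black-box certifier does better, even in the leading constant. The optimal certifier remains valid when the assumption on $\zeta$ fails. It queries old checkpoints adaptively, and this is necessary: without checkpoints, or without adaptivity, the best replacement is $\Theta(\zeta\ln^2(1/\zeta))$.

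## 1 Introduction

Randomized smoothing [1] gives robustness guarantees for deep neural networks of any architecture, at the price of up to $10^5$ forward passes per input. Seferis, Kollias and Cheng [2, Thm. 4.3] quantified what is lost with fewer. With $n$ samples, the expected certified radius is approximately

$$\sigma\,\Phi^{-1}\Big(p_A-z\sqrt{p_A(1-p_A)/n}\Big),\tag{1}$$

where $\sigma$ is the noise level and $z$ is a normal quantile. They point out that this cost recurs, because a maintained system must be certified again after each update.

Eq. (1) treats every release as a new model, but consecutive releases are often close. Ugare et al. [3] report that int8 quantization or light pruning changes at most about 1% of the predictions under noise. We call this fraction the *churn* $\zeta$. The effect of a single update can be measured with variance $\zeta/n$, so one may hope to replace $p_A(1-p_A)$ by $\zeta$ in Eq. (1). Over a long sequence of updates, however, the measurement errors accumulate.

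We find the exact price of this accumulation. The contributions are the following.

- **A lower bound.** Every certifier with $n$ evaluations per release suffers, in the worst case, the drop of Eq. (1) with $\zeta\ln(1/\zeta)$ in place of $p_A(1-p_A)$. This holds even if it adaptively queries arbitrary points on all past releases (Thm. 4.3).
- **A separation.** For certifiers that are non-adaptive, or that evaluate only the current release, the optimal replacement is $\Theta(\zeta\ln^2(1/\zeta))$ (Thm. 4.5).
- **A construction.** One certifier matches the first lower bound, including its constant, and is valid for arbitrary updates (Thm. 4.7).

## 2 Related Work

For a single classifier, the cost of RS has been reduced by input-specific sample sizes [4] and by confidence sequences, for which Voráček [5] also gives matching lower bounds. Like [2], these works do not exploit similarity between models.

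The closest work is incremental randomized smoothing [3]. It evaluates a modified network on cached noise, bounds its disagreement with a certified network, and subtracts that bound from the certified probability. This loss does not vanish as $n$ grows, and it increases as the releases move away from the reference. Disagreement has also been used to audit a single pair of models [6, 7], and [7] finds a logarithmic benefit of adaptivity for a different quantity.

Long sequences have been studied in dynamic trace estimation and its generalizations. The damped estimators of [8, 9] have a cost proportional to the norm of one update, which here is $\sqrt\zeta$. Woodruff, Zhang and Zhang [10] use a binary tree of differences with a squared-logarithmic overhead, and prove lower bounds that match up to logarithms in the matrix-vector model. Our Lemma 4.4 is a sliding version of their tree, and we regard its rate $\zeta\ln^2(1/\zeta)$ as the baseline given by known ideas. Thm. 4.5 shows that no fixed schedule beats this baseline, and Thm. 4.7 goes past it. To our knowledge, both lower bounds and the optimal rate are new.

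Several ingredients are classical. Revisiting samples on a staggered schedule is rotation sampling [11, 12]. Weighting a sample by the inverse of its number of chances to be found is the idea of [13, 14]. Estimating such an inverse by a minimum of exponential variables follows [15], and inverse-probability weights are from [16]. The lower bounds use Le Cam's method of local alternatives [17].

## 3 Preliminaries: Randomized Smoothing under Updates

Fix an input $\mathbf x\in\mathbb R^d$, its class $A$ and a noise level $\sigma$. Let $f_1,f_2,\dots$ be classifiers, called *releases*, that do not depend on the certifier's randomness. For $\mathbf z\sim N(0,\sigma^2I)$ put

$$Y_t=\mathbf 1[f_t(\mathbf x+\mathbf z)=A],\qquad p_t=\mathbb E\,Y_t .$$

By [1], the smoothed version of $f_t$ is robust within radius $R(p_t)$, where $R(q)=\sigma\Phi^{-1}(q)$ for $\frac12<q<1$. We set $R(q)=0$ for $q\le\frac12$ and $R(q)=\infty$ for $q\ge1$.

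The sequence has *churn at most* $\zeta$ if $\mathbb P[Y_t\ne Y_{t-1}]\le\zeta$ for all $t\geq 2$. In that case $\mathbb P[Y_u\ne Y_v]\le\zeta|u-v|$.

An **$(n,\alpha)$-certifier** works in rounds and remembers all earlier answers. In round $t$ it makes at most $n$ evaluations, each of a release $f_v$ with $v\le t$ at a point of its choice. It then outputs a radius $\hat R_t\ge0$. It may be tuned to $\zeta$, but for every sequence, whatever its churn, and every $t$, it must satisfy

$$\mathbb P[\hat R_t>R(p_t)]\le\alpha .$$

It is *current-only* if it always takes $v=t$. It is *non-adaptive* if it chooses its evaluations without looking at any answers.

As in [2], we keep the class probability away from 1. Fix $p\in(\frac12,1)$ and define the **worst-case radius drop**

$$D_t=\sup\ \mathbb E\big(R(p_t)-\hat R_t\big)_+,$$

where the supremum is over sequences with churn at most $\zeta$ and $p_t\le p$. Fix $\alpha\in(0,\frac12)$, let $\varphi=\Phi'$, and write

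$$L=\ln\frac1\zeta,\qquad \rho=R'(p),\qquad z_\alpha=\Phi^{-1}(1-\alpha),\qquad c_\alpha=(1-\alpha)z_\alpha+\varphi(z_\alpha).$$

The constant $c_\alpha$ equals $\mathbb E(z_\alpha+Z)_+$ for a standard normal $Z$. For $\alpha=0.001$, both $c_\alpha$ and $z_\alpha$ are about $3.09$. With this one-sided quantile, the drop in Eq. (1) at $p_A=p$ is about $z_\alpha\rho\sqrt{p(1-p)/n}$.

**Throughout, $n\ge1/\zeta$ and $\zeta$ is sufficiently small.** Asymptotic notation refers to $\zeta\to0$ with $\alpha,p$ fixed, and is uniform in $n$, $t$ and $d$. Intervals of rounds contain only integers, and $H_k=\sum_{j=1}^k1/j$.

## 4 Reducing the Sample Size across Updates

### 4.1 The General Approach

The logarithm has a simple informal explanation. The $j$-th most recent update has existed for only $j$ rounds, so at most $nj$ evaluations can have seen it. Its effect on $p_t$ is therefore known with variance at best $\zeta/(nj)$. Summing over the roughly $1/\zeta$ updates that matter gives $\zeta L/n$. We first prepare one tool for the lower bounds and one for the constructions.

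Let $M=\lfloor1/(\zeta L)\rfloor$, so that $H_M=(1+o(1))L$. Let $\mathcal W\subset\{2,3,\dots\}$ be an interval of at most $2M$ rounds. Take $\beta\in(0,\frac12]$, $\zeta'=(1-\beta)\zeta$ and $\theta\in[0,\beta]^{\mathcal W}$.

Cut $\mathbb R^d$ into $N$ slabs of equal mass under $N(\mathbf x,\sigma^2I)$. Give each slab an independent binary Markov chain $(y_v)$ with $\mathbb P[y_1=1]=p$. At a time $v\in\mathcal W$ the chain flips with probability

$$\zeta'(1+\theta_v)\ \text{ if }y_{v-1}=1,\qquad \zeta'(1-\theta_v)\ \text{ if }y_{v-1}=0 .$$

It never flips outside $\mathcal W$. On each slab, $f_v$ returns $A$ if $y_v=1$ and a fixed other class otherwise. Let $\mathbb P_\theta$ be the joint law of this sequence and a certifier run on it.

**Lemma 4.1.** *For all large $N$ there is a set $\mathcal T$ of sequences with $\mathbb P_0[\mathcal T]\ge1-n^{-2}$, each having churn at most $\zeta$ and $p_v\le p$ for $v\in\mathcal W$, with the following property. Take any $(n,\alpha)$-certifier, any $t\in\mathcal W$ and any $\theta$ with $\Gamma:=\zeta'\sum_{v\le t}\theta_v\ge1/n$. Then some event $\mathcal E$ determined by $\hat R_t$ satisfies*

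1. *$\mathbb P_\theta[\mathcal E]\le\alpha+n^{-2}$;*
2. *$R(p_t)-\hat R_t\ge(1-o(1))\rho\,\Gamma$ on $\mathcal T\setminus\mathcal E$.*

*Proof.* For $v\in\mathcal W$ the means $m_v^\theta=\mathbb E_\theta\, y_v$ obey

$$m_v^\theta=(1-2\zeta')\,m^\theta_{v-1}+\zeta'(1-\theta_v).\tag{2}$$

Hence $m_v^\theta\le m_v^0<p$ on $\mathcal W$. Since $\zeta M\to0$, both means tend to $p$, and $m_t^0-m_t^\theta=(1-o(1))\Gamma$.

Let $\mathcal T_\theta$ be the event that the churn is at most $\zeta$, and that $p_v\le p$ and $|p_v-m_v^\theta|\le n^{-2}$ for all $v\in\mathcal W$. Every flip probability is at most $(1-\beta^2)\zeta<\zeta$. Both $p_v$ and the churn at time $v$ are averages of $N$ independent indicators. By Chebyshev's inequality, $\mathbb P_\theta[\mathcal T_\theta]\ge1-n^{-2}$ for large $N$, uniformly in $\theta$.

Take $\mathcal T=\mathcal T_0$ and $\mathcal E=\{\hat R_t>R(m_t^\theta+n^{-2})\}$. On $\mathcal T_\theta\cap\mathcal E$ the certificate is false, which gives item 1. On $\mathcal T\setminus\mathcal E$ the drop is at least $R(m_t^0-n^{-2})-R(m_t^\theta+n^{-2})$. Item 2 follows because $R'$ is continuous at $p$ and $n^{-2}=o(\Gamma)$. ∎

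The second tool turns an unbiased estimate into a confidence bound that is valid whether or not the variance was guessed correctly.

**Lemma 4.2.** *There are $\delta_0>0$ and a bounded function $\eta$ on $(0,\delta_0]$, depending only on $\alpha$, with $\eta(\delta)\to0$ as $\delta\to0$, such that the following holds. Let $V>0$ and $\delta\le\delta_0$, and let $\xi_i$ be finitely many independent variables with $|\xi_i|\le\delta\sqrt V$. Put*

$$X=\sum\xi_i,\qquad \mu=\mathbb EX,\qquad Q=\sum\xi_i^2,\qquad \underline\mu=X-(z_\alpha+\delta^{1/4})\sqrt{\max(Q,V)} .$$

*Then $\mathbb P[\underline\mu>\mu]\le\alpha$. If also $\mathbb EQ\le V$, then $\mathbb E(\mu-\underline\mu)_+\le(c_\alpha+\eta(\delta))\sqrt V$.*

*Proof.* Let $V^*=\max(\mathbb EQ,V)$ and $\tau^2=\operatorname{Var}X\le V^*$. By the Berry–Esseen theorem [18], the distribution function of $(X-\mu)/\tau$ differs from $\Phi$ by at most $\sum\mathbb E|\xi_i-\mathbb E\xi_i|^3/\tau^3\le2\delta\sqrt V/\tau$. Use this when $\tau^2\ge\delta V^*$, and Chebyshev's inequality otherwise. For every $y>0$ we get

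$$\mathbb P\big[X-\mu>y\sqrt{V^*}\big]\le1-\Phi(y)+2\sqrt\delta+\delta/y^2.\tag{3}$$

Also $\operatorname{Var}Q\le\delta^2V\,\mathbb EQ\le(\delta V^*)^2$, so $\max(Q,V)\ge(1-\sqrt\delta)V^*$ except with probability $\delta$. Apply Eq. (3) with $y=(z_\alpha+\delta^{1/4})(1-\sqrt\delta)^{1/2}$. This gives

$$\mathbb P[\underline\mu>\mu]\le\alpha-\varphi(z_\alpha)\delta^{1/4}+O(\sqrt\delta),$$

which is at most $\alpha$ for small $\delta$.

Now let $\mathbb EQ\le V$. Then $\mathbb E\sqrt{\max(Q,V)}\le\sqrt V+\mathbb E(Q-V)_+/\sqrt V\le(1+\delta)\sqrt V$. Therefore

$$\frac{\mathbb E(\mu-\underline\mu)_+}{\sqrt V}\le\mathbb E\Big(z_\alpha-\frac{X-\mu}{\sqrt V}\Big)_++O(\delta^{1/4})=z_\alpha+\int_{z_\alpha}^\infty\mathbb P\big[X-\mu>y\sqrt V\big]dy+O(\delta^{1/4}).$$

Bound the integrand by the smaller of $y^{-2}$ and the right side of Eq. (3). By dominated convergence, the resulting bound tends to $z_\alpha+\int_{z_\alpha}^\infty(1-\Phi)=c_\alpha$. ∎

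### 4.2 The Unavoidable Radius Drop

**Theorem 4.3.** *For every $(n,\alpha)$-certifier and every $t\ge1/\zeta$,*

$$D_t\ge(1-o(1))\,c_\alpha\,\rho\sqrt{\frac{\zeta\ln(1/\zeta)}{n}} .$$

*Proof.* Use Lemma 4.1 with $\mathcal W=(t-M,t]$, $\beta=L^{-1/4}$ and $N\ge nM$. For a fixed $\lambda>0$ put

$$\theta_{t-j+1}=\frac{\lambda}{j\sqrt{n\zeta'H_M}},\qquad j=1,\dots,M .$$

For small $\zeta$ we have $\max\theta_v=O(L^{-1/2})\le\beta$ and $\Gamma=(1+o(1))\lambda\sqrt{\zeta L/n}\ge1/n$.

Strengthen the certifier: an evaluation of $f_v$ now reveals $y_1,\dots,y_v$ for the queried slab, in that order. The transition into time $t-j+1$ can be revealed only in the last $j$ rounds, hence for at most $nj$ slabs. After round $t$ we reveal more, so that this number is exactly $nj$. To do so, treat $j=M,M-1,\dots,1$ in turn, each time extending prefixes that end at time $t-j$. There are enough of them, because $n(j+1)$ slabs are already revealed up to that time. For $j=M$ we may open new slabs.

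The initial states have the same law under $\mathbb P_0$ and $\mathbb P_\theta$. The log-likelihood ratio of the enlarged transcript is thus a sum over the revealed transitions in $\mathcal W$, in the order of their revelation:

$$\Lambda=\ln\frac{d\mathbb P_\theta}{d\mathbb P_0}=\sum_i\ln(1+U_i),\qquad U_i=\pm\theta_{v_i}\frac{I_i-\zeta'}{1-\zeta'} .$$

Here $I_i$ indicates a flip. The time $v_i$ and the sign are known before $I_i$ is revealed.

Under $\mathbb P_0$ the $U_i$ are martingale differences with $|U_i|\le\beta\to0$. Their conditional variances sum to exactly

$$\frac{\zeta'}{1-\zeta'}\sum_{j=1}^M nj\,\theta_{t-j+1}^2=\frac{\lambda^2}{1-\zeta'}\to\lambda^2 .$$

Under these two conditions, the martingale central limit theorem [19, Ch. 3] gives $\sum U_i\Rightarrow N(0,\lambda^2)$. The mean square difference between $\sum U_i^2$ and $\lambda^2/(1-\zeta')$ is at most $\beta^2\lambda^2/(1-\zeta')\to0$. Expanding the logarithm, we obtain $\Lambda\Rightarrow\lambda Z-\lambda^2/2$.

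Let $c=\exp(\lambda z_\alpha-\lambda^2/2)$. The function $y\mapsto(1-ce^y)_+$ is bounded and continuous, so

$$\mathbb P_0[\mathcal E]-c\,\mathbb P_\theta[\mathcal E]\le\mathbb E_0(1-ce^\Lambda)_+\longrightarrow\Phi(\lambda-z_\alpha)-c\alpha .$$

By item 1 of Lemma 4.1, $\mathbb P_0[\mathcal T\setminus\mathcal E]\ge\Phi(z_\alpha-\lambda)-o(1)$. Fix $y>0$, apply item 2 with $\lambda>y$, and let $\lambda\downarrow y$:

$$\liminf\ \mathbb P_0\Big[\mathcal T,\ R(p_t)-\hat R_t>y\rho\sqrt{\zeta L/n}\Big]\ge\Phi(z_\alpha-y).$$

Neither $\mathbb P_0$ nor $\mathcal T$ depends on $y$, and $D_t\ge\mathbb E_0[\mathbf 1_{\mathcal T}(R(p_t)-\hat R_t)_+]$. Fatou's lemma and $\int_0^\infty\Phi(z_\alpha-y)\,dy=c_\alpha$ finish the proof. ∎

**(Remark)** The proof uses validity only on sequences with churn at most $\zeta$. It also allows complete knowledge of $f_1,\dots,f_{t-M}$. Neither trusting the churn bound nor paying for an exhaustive initial certification avoids the drop.

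### 4.3 Radius Drop without Checkpoints or without Adaptivity

We first record what a tree of differences achieves. Write $\bar p_t(\ell)=\frac1\ell\sum_{u\in(t-\ell,t]}p_u$.

**Lemma 4.4.** *Let $k\ge1$ and $1\le S\le1/\zeta$ be integers, and let $J=\lfloor\log_2(1/(\zeta S))\rfloor$. There is a non-adaptive, current-only scheme with at most $(2J+1)k$ evaluations per round that provides, for each $t\ge1/\zeta$, independent terms $\xi_i$ with*

$$\sum\mathbb E\xi_i=\bar p_t(S),\qquad|\xi_i|\le\frac1{Sk}.$$

*If the churn is at most $\zeta$, then $\sum\mathbb E\xi_i^2\le(J/4+2)\zeta/k$.*

*Proof.* In each round and for each $\ell\in\{S,2S,\dots,2^{J-1}S\}$, draw $k$ fresh noise vectors. Evaluate the current release on them now and again $\ell$ rounds later. At time $t$, each vector whose second evaluation took place in a round $u\in(t-\ell,t]$ contributes $(Y_u-Y_{u-\ell})/(2\ell k)$. The means of these $\ell k$ terms sum to $\bar p_t(\ell)-\bar p_t(2\ell)$. Their second moments sum to at most $\ell k\cdot\zeta\ell/(2\ell k)^2=\zeta/(4k)$.

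In each round, also evaluate $k$ further fresh vectors once. Those from rounds $u\in(t-2^JS,t]$ contribute $Y_u/(2^JSk)$. Their means sum to $\bar p_t(2^JS)$, and their second moments sum to at most $1/(2^JSk)\le2\zeta/k$. The means telescope to $\bar p_t(S)$. ∎

**Theorem 4.5.** *(a) Some non-adaptive, current-only $(n,\alpha)$-certifier has $D_t=O(\rho L\sqrt{\zeta/n})$ for all $t\ge1/\zeta$.*

*(b) If an $(n,\alpha)$-certifier is current-only or non-adaptive, then for every integer $t_0\ge1/\zeta$,*

$$\frac1M\sum_{t\in(t_0,t_0+M]}D_t\ \ge\ \frac{\rho}{80}\sqrt{\frac{\zeta\ln^2(1/\zeta)}{n}} .$$

*Proof.* (a) Use Lemma 4.4 with $S=1$ and $k=\lfloor n/(2J+1)\rfloor$. The terms have size $O(L/n)=O(L\sqrt{\zeta/n})$, and their second moments sum to $O(\zeta L^2/n)$. So Lemma 4.2 applies with $V=C\zeta L^2/n$ for a large constant $C$. Output $R(\underline\mu)$ when $t\ge1/\zeta$, and $0$ before. The claim follows because $R$ is $\rho$-Lipschitz on $(-\infty,p]$.

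(b) Use Lemma 4.1 with $\mathcal W=(t_0-M,t_0+M]$ and $\beta=\frac12$. Let $\gamma=1/(9\sqrt{n\zeta})$. For each $t\in(t_0,t_0+M]$ define $\theta^{(t)}_{t-j+1}=\gamma/(j+1)$ for $j=1,\dots,M$, with all other entries zero. Then $\Gamma=(1+o(1))\frac{L}{18}\sqrt{\zeta/n}$.

Reveal $y_{t_0-M}$ for all slabs. At most $2Mn$ evaluations up to round $t_0+M$ concern releases in $\mathcal W$. We expose their answers in order of release index. A current-only certifier already works in this order. For a non-adaptive one, we fix its random seed and sort its list. In both cases $\hat R_t$ is determined by the seed and the answers with index at most $t$.

Discard repeated evaluations of the same slab and release. Each remaining evaluation of $f_v$ defines an *edge* $(u,v)$, where $u\ge t_0-M$ is the last earlier time at which that slab was observed. Put $g=v-u\le2M$. By the Markov property, the conditional probability under $\mathbb P_0$ that $y_v\ne y_u$ is

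$$q_0=\tfrac12\big(1-(1-2\zeta')^g\big)=(1+o(1))\zeta'g .$$

Let $t\ge v$ and $j=t-v+1$, and let $q$ be the same probability under $\theta^{(t)}$. Starting Eq. (2) from $y_u$ gives

$$|q-q_0|\le\zeta'\sum_{u<i\le v}\theta^{(t)}_i\le\zeta'\gamma\ln(1+g/j)\le\zeta'g/9 .$$

In particular $q(1-q)\ge\zeta'g/3$. The Kullback–Leibler divergence contributed by the edge is at most

$$\frac{(q-q_0)^2}{q(1-q)}\le\frac{3\zeta'\gamma^2}{g}\ln^2\Big(1+\frac gj\Big).$$

Summed over $t$, this is at most $3\zeta'\gamma^2\int_0^\infty\ln^2(1+1/y)\,dy=\pi^2\zeta'\gamma^2$, *whatever the length $g$ of the edge*.

Let $\mathrm{KL}_t$ be the divergence $\mathrm{KL}(\mathbb P_0\|\mathbb P_{\theta^{(t)}})$ of the transcript up to index $t$. By the chain rule, it is the $\mathbb P_0$-expectation of the sum of the contributions of the edges with $v\le t$. Hence

$$\frac1M\sum_t\mathrm{KL}_t\le2n\pi^2\zeta'\gamma^2=\frac{\pi^2}{81}<\frac18 .$$

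By the inequalities of Pinsker and Jensen, the total variation distances average at most $\frac14$. If $\mathcal E_t$ is the event of Lemma 4.1 for $\theta^{(t)}$, then $\mathbb P_0[\mathcal T\setminus\mathcal E_t]$ averages at least $\frac34-\alpha-2n^{-2}\ge\frac14$. By item 2, $D_t$ averages at least $(1-o(1))\rho L\sqrt{\zeta/n}/72$. ∎

**(Remark)** Part (b) needs only that the expected number of evaluations during $\mathcal W$ is at most $2Mn$. Under this amortized budget, Thm. 4.3 also survives on average over $t$, up to a constant factor. Reveal whole prefixes, as in its proof. An evaluation in round $t-j+1$ then adds at most $3\zeta'\gamma^2\sum_{i\ge j}(i+1)^{-2}\le3\zeta'\gamma^2/j$ to $\mathrm{KL}_t$, hence at most $3\zeta'\gamma^2H_M$ over all $t$. The argument above applies with $\gamma$ divided by $\sqrt{H_M}$.

### 4.4 Attaining the Optimal Radius Drop

Thm. 4.3 allowed one evaluation to reveal the entire history of a noise vector. To match it, we must extract nearly the same information at an average cost of $1+o(1)$ evaluations. We therefore compare each vector with a cached answer and investigate only when the two differ. The difficulty is that a prediction can change and change back many times between evaluations, while the estimate must remain exactly unbiased.

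Let $s$ be the power of two with $\frac12L^{-5}<\zeta s\le L^{-5}$, and put

$$S=s\lceil\sqrt L\rceil,\qquad\kappa=L^{1/4},\qquad K=\lceil L^2\rceil .$$

Consider a noise vector $\mathbf z$ first evaluated in round $a$, its *anchor*. Let $\Delta_v=Y_v-Y_a$ for $v>a$ and $\Delta_v=0$ otherwise, and let $G=\{v:\Delta_v\ne0\}$. If we observe in round $u$ that $u\in G$, we start a **follow-up**. For each $t\in[u,u+s)$ it computes two quantities, using independent randomness.

**The weight.** The same change could have been found in other rounds of $G$, so the credit must be shared. Give the rounds $v$ with $0<|v-u|<s$ independent clocks $T_v\sim\mathrm{Exp}(1)$. Call $v$ a *candidate at time $t$* if $v\in G\cap(t-s,t]$ and $T_v\le\kappa/(t-v)$, where $\kappa/0=\infty$. Put

$$W_{u,t}=1-\exp\Big(-\min\Big\{\frac{\kappa}{t-u},\ \min_{\text{candidates }v\ne u}T_v\Big\}\Big).$$

Let $\hat w_{u,t}$ be the average of $K$ copies of $W_{u,t}$ with independent clocks.

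A round $v$ can affect $W_{u,t}$ only if $T_v\le\kappa/\max(t-u,t-v)\le\kappa/|u-v|$. Each clock with $T_v\le\kappa/|u-v|$ therefore issues a *request* to evaluate $f_v$, due in round $\max(u,v)$. Requests with $v\le a$ need no evaluation.

**The tracker.** For $1\le j<s$, let $\nu(j)$ be the largest power of two dividing $j$. Put $j^-=j-\nu(j)$ and $\pi_j=\min(1,K\nu(j)/j)$. Draw independent $B_j\sim\mathrm{Bernoulli}(\pi_j)$. If $B_j=1$, issue a request to evaluate $f_{u+j}$ and $f_{u+j^-}$, due in round $u+j$. Define

$$\hat\Delta_{u,u}=\Delta_u,\qquad\hat\Delta_{u,u+j}=\hat\Delta_{u,u+j^-}+\frac{B_j}{\pi_j}\big(Y_{u+j}-Y_{u+j^-}\big).$$

Finally, set $X_{u,t}=\hat w_{u,t}\hat\Delta_{u,t}$ if $u\in G$, and $X_{u,t}=0$ otherwise.

**Lemma 4.6.** *Let $a\le t<a+S$, and let sums over $u$ range over $(t-s,t]$.*

1. *For every sequence, $\sum_u\mathbb EX_{u,t}=p_t-p_a$ and $|X_{u,t}|\le2$.*
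2. *If the churn is at most $\zeta$, then $\sum_u\mathbb EX_{u,t}^2\le(1+O(L^{-1/4}))\,\zeta L$.*
3. *The expected number $F$ of requests of one follow-up satisfies $1\le F=O(L^4)$.*

*Proof.* **[Item 1]** Fix $\mathbf z$. The tracker telescopes in expectation, so $\mathbb E[\hat\Delta_{u,t}\mid\mathbf z]=\Delta_t$.

Imagine one family of clocks on all of $(t-s,t]$, and let the candidate with the smallest clock win. For $u\in G$, $W_{u,t}$ is the probability that $u$ wins given the other clocks. So $w_u:=\mathbb E[\hat w_{u,t}\mid\mathbf z]$ is the probability that $u$ wins.

If $t\in G$, then $t$ is always a candidate, and $\sum_{u\in G}w_u=1$. If $t\notin G$, then $\Delta_t=0$. In both cases $\sum_u\mathbb E[X_{u,t}\mid\mathbf z]=\Delta_t$, whose mean is $p_t-p_a$.

For $j=t-u\ge1$, the tracker's error is

$$\hat\Delta_{u,t}-\Delta_t=\sum_{i}\Big(\frac{B_i}{\pi_i}-1\Big)(Y_{u+i}-Y_{u+i^-}),\tag{4}$$

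where $i$ runs over the positive members of $j,j^-,(j^-)^-,\dots$. There are at most $\log_2s$ of them, and their values $\nu(i)$ are distinct. Terms with $\pi_i=1$ vanish, and the others have $1/\pi_i\le j/(K\nu(i))$. So the error is at most $2j/K$ in absolute value. As $\hat w_{u,t}\le\min(1,\kappa/j)$, we get $|X_{u,t}|\le1+2\kappa/K\le2$. For $j=0$ there is no error.

**[Item 2]** Given $\mathbf z$, the terms of Eq. (4) are independent and centered. Since $\mathbb P[Y_{u+i}\ne Y_{u+i^-}]\le\zeta\nu(i)$, the error has mean square at most $\zeta j\log_2(s)/K$. The weight and the tracker are independent given $\mathbf z$, so

$$\sum_u\mathbb EX_{u,t}^2\le\mathbb E\Big[\mathbf 1[t\in G]\sum_{u\in G}\hat w_{u,t}^2\Big]+\sum_{j=1}^{s-1}\frac{\kappa^2}{j^2}\cdot\frac{\zeta j\log_2s}{K}.\tag{5}$$

The last sum is $O(\zeta\sqrt L)$.

For the first term, fix $\mathbf z$ with $t\in G$. Let $h\le s-1$ be maximal with $[t-h,t]\subset G$. If $h=0$, we use $\sum_{u\in G}\mathbb E[\hat w_{u,t}^2\mid\mathbf z]\le\sum_{u\in G}w_u=1$.

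Let $h\ge1$ and $0<y\le1$. The event $W_{u,t}>y$ requires $T_v>\min(y,\kappa/(t-v))$ for all $v\in[t-h,t]\setminus\{u\}$. These thresholds are nonincreasing in $t-v$, so their sum is at least

$$\sum_{i=1}^h\min\Big(y,\frac\kappa i\Big)\ge\sum_{i=1}^h\frac{\kappa}{i+\kappa/y}\ge\kappa\ln\Big(1+\frac{h}{1+\kappa/y}\Big)\ge\kappa\ln\Big(1+\frac{hy}{\kappa+1}\Big).$$

Thus $\mathbb P[W_{u,t}>y\mid\mathbf z]\le(1+hy/(\kappa+1))^{-\kappa}$. Integration gives

$$w_u\le\frac{\kappa+1}{(\kappa-1)h},\qquad\mathbb E[W_{u,t}^2\mid\mathbf z]\le\frac{2(\kappa+1)^2}{(\kappa-1)(\kappa-2)h^2}.$$

Use the second bound for $t-u\le h$, and $W_{u,t}\le\kappa/(t-u)$ for $t-u>h$. This gives $\sum_{u\in G}\mathbb E[W_{u,t}^2\mid\mathbf z]=O(\kappa^2/h)$. Since the $w_u$ sum to one,

$$\sum_{u\in G}\mathbb E[\hat w_{u,t}^2\mid\mathbf z]\le\max_uw_u+O\Big(\frac{\kappa^2}{Kh}\Big)\le\frac{1+O(L^{-1/4})}{h}.$$

Now average over $\mathbf z$. Each value $h\le s-2$ forces $Y_{t-h}\ne Y_{t-h-1}$, so it has probability at most $\zeta$. The value $h=s-1$ has probability at most $\mathbb P[t\in G]\le\zeta S$. The first term of Eq. (5) is therefore at most

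$$\big(1+O(L^{-1/4})\big)\,\zeta\Big(1+H_s+\frac S{s-1}\Big)\le\big(1+O(L^{-1/4})\big)\,\zeta L .$$

**[Item 3]** The clocks issue at most $2K\kappa H_s$ requests in expectation. Grouping the indices $j$ by $\nu(j)$ gives $\sum_j\pi_j\le KH_s\log_2s$. Both are $O(L^4)$, and $F\ge\pi_1=1$. ∎

Algorithm 1 combines these pieces. Let $k_1=\lfloor(1-L^{-1/4})n/S\rfloor$.

> **Algorithm 1: Recertifying the robustness radius in round $t$**
>
> 1. Run the scheme of Lemma 4.4 with the above $S$ and $k=\lfloor n/\sqrt L\rfloor$.
> 2. For each residue modulo $s$, draw $k_1$ fresh noise vectors, assign them this residue and the anchor $t$, and evaluate $f_t$ on them.
> 3. Evaluate $f_t$ on every vector with anchor in $(t-S,t]$ and residue $t\bmod s$. Start a follow-up whenever $\Delta_t\ne0$.
> 4. Serve the requests due now if they all fit in the remaining budget. Otherwise serve none and mark the round *overloaded*.
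> 5. If $t<1/\zeta$ or a round in $(t-s,t]$ is overloaded, return $0$.
> 6. Collect the terms from line 1. For every vector with anchor in $(t-S,t]$, add the term $X_{u,t}/(k_1S)$, where $u$ is the round in $(t-s,t]$ with that vector's residue.
> 7. Compute $\underline\mu$ by Lemma 4.2 with $V=(1+L^{-1/5})\zeta L/n$ and $\delta=3/(n\sqrt V)$. Return $R(\underline\mu)$.

**Theorem 4.7.** *Algorithm 1 is an $(n,\alpha)$-certifier, and for every $t\ge1/\zeta$ it has $D_t\le(1+o(1))c_\alpha\rho\sqrt{\zeta L/n}$. Together with Thm. 4.3, this gives*

$$\inf_{(n,\alpha)\text{-certifiers}}D_t=(1+o(1))\,\frac{c_\alpha\,\sigma}{\varphi(\Phi^{-1}(p))}\sqrt{\frac{\zeta\ln(1/\zeta)}{n}} .\tag{6}$$

*Proof.* **[Budget]** Here $\zeta S=\Theta(L^{-9/2})$. Hence $J=O(\ln L)$ and, because $n\ge1/\zeta$, $k_1S=(1-O(L^{-1/4}))n$. Lines 1–3 use at most

$$(2J+1)k+k_1s+k_1S\le n-\frac{n}{2L^{1/4}}$$

evaluations. Line 4 never exceeds the budget.

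**[Validity]** Consider the ideal run in which every request is served. Requests depend only on the answers in lines 2–3, the clocks and the coins $B_j$, so the real run issues the same ones. Line 6 uses only requests due in $(t-s,t]$. The real output is therefore either $0$ or the ideal output.

In the ideal run, distinct terms use distinct noise vectors, clocks and coins, so they are independent. Each is at most $3/n=\delta\sqrt V$ in absolute value, and $\delta\le3/\sqrt L\to0$. Every pair $(a,u)\in(t-S,t]\times(t-s,t]$ is represented by exactly $k_1$ vectors. By Lemmas 4.4 and 4.6, the means sum to

$$\bar p_t(S)+\frac1S\sum_{a\in(t-S,t]}(p_t-p_a)=p_t .$$

None of this uses the churn, so Lemma 4.2 gives validity for every sequence.

**[Drop of the ideal run]** From now on, let the churn be at most $\zeta$ and $p_t\le p$. The second moments sum to at most

$$O\Big(\frac{\zeta\sqrt L\ln L}{n}\Big)+\frac{(1+O(L^{-1/4}))\,\zeta L}{k_1S}\le V .$$

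Lemma 4.2 and the Lipschitz bound on $R$ give an expected drop of at most $(1+o(1))c_\alpha\rho\sqrt{\zeta L/n}$.

**[Overload]** By Chernoff's bound, a sum of independent indicators with mean at most $m$ exceeds $2m$ with probability at most $e^{-m/3}$. The number of follow-ups started in one round is such a sum, with $m=n\zeta S$.

Condition on the noise vectors, and suppose no round in $(t-2s,t]$ starts more than $2m$ follow-ups. The expected number of requests due from a follow-up in a given round depends only on its age, and these numbers sum to $F$. So the number of requests due in a round of $(t-s,t]$ is a sum of independent indicators with mean at most $2mF$. If it is at most $4mF$, serving them takes at most $8mF=O(n/\sqrt L)$ evaluations, which fits.

Thus line 5 returns $0$ with probability at most $3se^{-m/3}$. Since $s\le n$ and $m\ge n/L^5\ge n/\ln^5n$, this probability is $o(1/n)$. It adds $o(R(p)/n)$ to the expected drop, which is negligible because $\sqrt{\zeta L/n}\ge1/n$. ∎

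**(Observation)** (i) The algorithm needs only the last $s<1/\zeta$ checkpoints. (ii) Its guarantee is pointwise, so it also bounds the drop of the average radius over any set of inputs with churn at most $\zeta$ and $p_t\le p$. (iii) As in [2], the relative drop $D_t/R(p)$ in Eq. (6) does not depend on $\sigma$.

## 5 Evaluation

We ran no experiments, and only evaluate the leading terms. Comparing Eqs. (1) and (6), the optimal certifier reaches a given drop with fewer evaluations than certification from scratch, by a factor of $p(1-p)/(\zeta\ln(1/\zeta))$. Table 1 sets this against the factor that a single update would suggest.

*Table 1: Leading-order saving in evaluations per release, for $p=0.8$.*

| Churn $\zeta$ | $10^{-2}$ | $10^{-3}$ | $10^{-4}$ |
|---|---|---|---|
| Suggested by one update, $p(1-p)/\zeta$ | 16 | 160 | 1600 |
| Optimal over a long sequence, Eq. (6) | 3.5 | 23 | 174 |

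To leading order, a further $100\times$ saving at the same radius requires a churn of about $2\times10^{-4}$. These figures are not finite-sample guarantees. The error terms in our analysis decay only as small powers of $1/\ln(1/\zeta)$, and the parameters of Algorithm 1 require a far smaller $\zeta$ than those in the table. The algorithm identifies the limit, while the scheme of Lemma 4.4 is the more plausible starting point for an implementation.

## 6 Conclusion

Under continuous assurance, the variance factor $p_A(1-p_A)$ in the law of Seferis, Kollias and Cheng can be lowered asymptotically to $\zeta\ln(1/\zeta)$, and no further. Reaching this limit requires keeping old checkpoints and querying them in response to observed disagreements. Giving up either ability costs a factor of order $\ln(1/\zeta)$ in evaluations.

Two questions remain open. One is whether the optimal rate can be reached with small constants at realistic churn. The other is what happens when a developer chooses each update after seeing the earlier certificates, which our model excludes.

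## References

1. J. Cohen, E. Rosenfeld, J. Z. Kolter. Certified adversarial robustness via randomized smoothing. ICML 2019.
2. E. Seferis, S. Kollias, C.-H. Cheng. Estimating the robustness radius for randomized smoothing with 100× sample efficiency. arXiv:2404.17371.
3. S. Ugare, T. Suresh, D. Banerjee, G. Singh, S. Misailovic. Incremental randomized smoothing certification. ICLR 2024.
4. R. Chen et al. Input-specific robustness certification for randomized smoothing. AAAI 2022.
5. V. Voráček. Treatment of statistical estimation problems in randomized smoothing for adversarial robustness. NeurIPS 2024.
6. V. B. Balachandran. Pay only for disagreement: certified no-regression verdicts for model updates with matching label-complexity bounds. arXiv:2609.17560.
7. X. Zhang et al. The value of feedback in measuring model regressions. arXiv:2612.49212.
8. P. Dharangutte, C. Musco. Dynamic trace estimation. NeurIPS 2021.
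9. P. Gokhale, M. Khodak, S. Silwal. Dynamic estimation of slowly varying sequences. arXiv:2606.23655.
10. D. P. Woodruff, F. Zhang, Q. Zhang. Optimal query complexities for dynamic trace estimation. NeurIPS 2022.
11. H. D. Patterson. Sampling on successive occasions with partial replacement of units. J. R. Stat. Soc. B, 1950.
12. A. R. Eckler. Rotation sampling. Ann. Math. Stat., 1955.
13. R. M. Karp, M. Luby, N. Madras. Monte-Carlo approximation algorithms for enumeration problems. J. Algorithms, 1989.
14. E. Veach, L. J. Guibas. Optimally combining sampling techniques for Monte Carlo rendering. SIGGRAPH 1995.
15. E. Cohen. Size-estimation framework with applications to transitive closure and reachability. J. Comput. Syst. Sci., 1997.
16. D. G. Horvitz, D. J. Thompson. A generalization of sampling without replacement from a finite universe. J. Am. Stat. Assoc., 1952.
17. A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
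18. I. G. Shevtsova. An improvement of convergence rate estimates in the Lyapunov theorem. Doklady Mathematics, 2010.
19. P. Hall, C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.
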